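# Score-Based Causal Discovery in Deterministic Time Series with Gaussian Process Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Granger causality is widely held to break down in deterministic systems, where a variable can be predicted exactly from several different sets of regressors. We show that the Gaussian process (GP) marginal likelihood can nevertheless identify the whole causal graph from one noise-free trajectory, including every lag and the direction of every contemporaneous edge. We assume that the mechanisms are drawn from the squared-exponential GP prior used in the score, with distinct lengthscales that are integrated out, and that the initial values have a density. We also assume that every series is observed and depends on its own previous value, and that the closure of the trajectory contains a periodic point. The posterior probability of the true graph then tends to one almost surely, for any number of series and any upper bound on the lag order. Faithfulness, stationarity and restrictions on colliders are not needed. The proof rests on a rigidity theorem for the complex-analytic continuation of the structural equations.

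## 1 Introduction

Granger causality (GC) [1] declares one time series a cause of another when its past improves predictions of the other. Sugihara et al. [2] objected that this principle is unsuited to deterministic dynamics. By Takens' theorem [3], the past of an effect can encode its causes, so removing a true cause may cost nothing in prediction. This is still regarded as a blind spot of GC [4].

Score-based methods offer a possible way out, because a marginal likelihood measures the plausibility of a regression function as well as its fit. GP marginal likelihoods were used to score graphs in [5] and to assess GC in [6]. Murphy and Benavoli [7] combine this score with Automatic Relevance Determination (ARD) and an information criterion, and extend it to contemporaneous edges. On several of their deterministic and nearly deterministic benchmarks, their score improves with the sample size while kernel-based tests deteriorate. Their theory does not cover this regime. It assumes additive noise, faithfulness, the absence of contemporaneous colliders, and that the correct hyperparameters are learned.

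Other identifiability results also stop short of it. Additive noise methods [8] obtain directions from the noise. Information-geometric methods [9] orient a deterministic relation between two variables, and Bayesian model selection has been studied for the bivariate problem in [10]. For larger graphs with deterministic relations, [11] gives partial identifiability. For dynamical systems, [12] shows that one trajectory determines an analytic vector field when the attractor has sufficiently large dimension. However, even complete knowledge of the observed dynamics leaves the lags and contemporaneous edges undetermined, as we explain in Section 2.

Our first contribution is a consistency theorem for the GP score without noise (Theorem 1). Consider systems drawn from the prior, with distinct lengthscales, in which each series depends on its own previous value. For almost every such system and initial condition, the score recovers the entire graph from one trajectory whose closure contains a periodic point. To our knowledge, this is the first result of its kind for multivariate nonparametric deterministic systems.

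Our second contribution is the rigidity theorem behind it (Theorem 2). A variable has many exact representations in terms of other variables. For GP mechanisms with distinct lengthscales, we show that almost surely only the true parent set admits a representation that behaves like a GP sample path at complex arguments.

Our third contribution links this to the data (Theorem 3). Under the assumptions of Theorem 1, an entire relation that holds along the observed trajectory holds, after a fixed transient, along every complex solution.

### 1.1 Granger Causality

We observe $d$ series $x_{t,b}$ and fix an upper bound $m\ge1$ on the lag order. A *graph* $G$ assigns to each series $b$ a nonempty parent set
$$S_b\subseteq\{1,\dots,d\}\times\{0,\dots,m\},$$
where $(j,\tau)\in S_b$ denotes the edge $x_{t-\tau,j}\to x_{t,b}$. The edges with $\tau=0$ are contemporaneous and must form an acyclic graph. The structural equations are
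$$x_{t,b}=f_b(z_{t,b}),\qquad z_{t,b}=(x_{t-\tau,j})_{(j,\tau)\in S_b},\qquad t\ge1. \tag{1}$$
They are started from an initial block $s=(x_{1-m},\dots,x_0)\in\mathbb R^{dm}$.

We call the pairs $u=(t,b)$ with $t\ge1-m$ *nodes*, and those with $t\le0$ *initial*. The parents of a non-initial node are denoted $\mathrm{pa}(u)$. Nodes are generated in order of time and, within one time, in an order compatible with the contemporaneous edges. The *state* $(x_{t-m+1},\dots,x_t)$ evolves by iteration of a map $\Phi$ of $\mathbb R^{dm}$.

### 1.2 Gaussian Process

The mechanisms have independent centred GP priors [13] with ARD kernels
$$k_b(z,z')=\gamma_b^2\exp\Big(-\frac12\sum_{e\in S_b}a_{b,e}^2(z_e-z'_e)^2\Big). \tag{2}$$
The hyperparameters $\theta$ consist of the amplitudes $\gamma_b>0$ and the inverse lengthscales $a_{b,e}>0$.

A process of this kind on $\mathbb R^k$ can be written as
$$f(w)=\gamma\, e^{-\frac12\sum_j a_j^2w_j^2}\sum_{\nu\in\mathbb N^k}\xi_\nu\prod_j\frac{(a_jw_j)^{\nu_j}}{\sqrt{\nu_j!}},$$
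with independent standard normal $\xi_\nu$. It is therefore almost surely an entire function on $\mathbb C^k$. We write
$$Q(w)=\sum_j a_j^2(\operatorname{Im}w_j)^2,\qquad |w|_a^2=\sum_j a_j^2|w_j|^2,\qquad f^\circ(w)=\gamma^{-1}e^{-Q(w)}|f(w)|. \tag{3}$$
With this normalisation, $\mathbb E f^\circ(w)^2=1$ for every $w\in\mathbb C^k$.

## 2 Constraint-based methods for deterministic systems

Given the previous state, every variable at time $t$ is constant. Any two such variables are thus conditionally independent given the past, and an exact independence test with this conditioning set removes every contemporaneous edge.

The difficulty is not confined to independence tests. Consider
$$x_{t,1}=f_1(x_{t-1,1}),\qquad x_{t,2}=f_2(x_{t-1,2},x_{t,1}).$$
For $t\ge2$, substitution gives
$$x_{t,2}=f_2\big(x_{t-1,2},f_1(x_{t-1,1})\big)=f_2\big(x_{t-1,2},f_1(f_1(x_{t-2,1}))\big). \tag{4}$$
The first series may therefore be said to act at lag zero, one or two. All three models are analytic, have zero residuals and have the same number of edges. Prediction error, sparsity and analytic uniqueness cannot distinguish them.

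## 3 Score-based methods for deterministic systems

### 3.1 The GP score

Fix a set of candidate graphs, which may be the set of all graphs, with prior probabilities $\pi(G)>0$ and hyperparameter priors $\pi(d\theta\mid G)$. Let $\mathbf x_b=(x_{1,b},\dots,x_{n,b})^\top$, and let $K_b$ be the kernel matrix of $z_{1,b},\dots,z_{n,b}$. The score is
$$\mathcal S_n(G)=\pi(G)\int\prod_{b=1}^d N(\mathbf x_b;0,K_b)\,\pi(d\theta\mid G). \tag{5}$$
This is the usual GP marginal likelihood, with zero noise variance and with the hyperparameters integrated out.

### 3.2 Assumptions

1. **(A1) GP mechanisms.** The true graph $G$ is a candidate, $\theta\sim\pi(\cdot\mid G)$, and the mechanisms are drawn from (2). The initial block is independent of these and has a Lebesgue density. All series follow (1) and are observed exactly.
2. **(A2) Distinct lengthscales.** Under $\pi(\cdot\mid G)$, the numbers $a_{b,e}$ are almost surely pairwise distinct. This holds whenever they have a joint density.
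3. **(A3) Autodependence.** In the true graph, $(b,1)\in S_b$ for every $b$.
4. **(A4) A periodic point.** The closure of the set of visited states contains a periodic point of $\Phi$.

The competing graphs need not satisfy (A2) or (A3).

Condition (A4) is an event concerning the realised trajectory. It covers convergence to an equilibrium or a cycle. It also covers any trajectory whose limit set is a chaotic attractor containing a periodic orbit, whatever the dimension of the attractor. The event always has positive probability, since mechanisms that are sufficiently small in $C^1$ on a large cube produce convergence to an equilibrium.

## 4 Results

All proofs are given in the Supplementary Material.

### 4.1 Identification of the causal graph

**Theorem 1.** *Assume (A1)–(A3). Almost surely on the event (A4),*
$$\frac{\mathcal S_n(G')}{\mathcal S_n(G)}\longrightarrow0\qquad\text{for every candidate }G'\ne G,$$
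*and the posterior distribution of the lengthscales converges weakly to the point mass at their true values.*

The conclusion concerns the directed graph itself, not only its Markov equivalence class. Contemporaneous colliders and feedback across time are allowed, and $m$ may exceed the true lag order. In particular, the score rejects the substituted models (4). For a coupled system it also rejects the model that predicts each series from its own past alone.

The two dynamical assumptions can be dropped if the system is restarted.

**Corollary 1.** *Assume (A1) and (A2), but suppose that the data consist of $n$ independent, identically distributed initial blocks, each followed by one step of (1) with the same mechanisms. Compute (5) from these $n$ records. Then the conclusions of Theorem 1 hold almost surely, without (A3) or (A4).*

**Remark 1.** Suppose that the amplitudes are fixed and the lengthscale priors have countable support. Under the hypotheses of Theorem 1, the joint maximiser of $\sum_b\log N(\mathbf x_b;0,K_b)+\log\pi(G,\theta)$ is then eventually the true pair $(G,\theta)$. Theorem 1 also remains valid if the competing models include ones with additive Gaussian noise in some equations.

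### 4.2 Rigidity of the structural equations

A composition of transcendental entire functions usually grows much faster than its factors, an observation that goes back to Pólya [14]. This suggests that the substituted mechanisms in (4) are implausible GP draws. Upper bounds on growth are not sufficient, however. Adding $x_{t,1}-f_1(x_{t-1,1})$ to $f_2$ introduces a false parent without changing the order of growth. We therefore use a two-sided property.

For an integer $M$, put $N=\lceil\log^2M\rceil$. A progression $w_l=w+l\omega$, $l=1,\dots,N$, in $\mathbb C^k$ is *$M$-separated* if it lies in $\{|w|\le M\}$ and the $2N$ points $w_l,\overline{w_l}$ have mutual $|\cdot|_a$-distances at least $\log M$.

An entire function $f$ is *typical for* $(a,\gamma)$ if, for all sufficiently large $M$:

- **(T1)** On $\{|w|\le M\}$, the function $f^\circ$ is bounded by $M^{1/4}$ and is $M^{1/4}$-Lipschitz.
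- **(T2)** On every $M$-separated progression, more than $2N/3$ of the points satisfy $C_0^{-1}\le f^\circ(w_l)\le C_0$.

Here $C_0$ is an absolute constant. It is fixed in Lemma 1, which shows that GP sample paths are almost surely typical.

Running (1) from a complex initial block makes every node $u$ an entire function $X_u$ on $\mathbb C^{dm}$.

**Theorem 2.** *Fix any graph and any hyperparameters with pairwise distinct lengthscales. Almost every choice of GP mechanisms has the following property. Let $v$ be a non-initial node and $S'$ a finite nonempty set of nodes. Let $g$ be an entire function on $\mathbb C^{S'}$ that is typical for some $(a',\gamma')$ with positive entries. If*
$$X_v\equiv g\big((X_u)_{u\in S'}\big)\quad\text{on }\mathbb C^{dm},$$
*then $S'=\mathrm{pa}(v)$, and $a'$ is the true vector of inverse lengthscales at $v$.*

The set $S'$ may contain descendants of $v$. The function $g$ and its hyperparameters may depend arbitrarily on the true mechanisms.

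### 4.3 Relations along one trajectory

**Theorem 3.** *Fix a graph satisfying (A3) and any hyperparameters. There is a time $t_0\ge1$ such that, for almost every choice of GP mechanisms and Lebesgue-almost every initial block satisfying (A4), the following holds. If an entire function $H$ on $\mathbb C^{d(m+1)}$ satisfies $H(x_t,\dots,x_{t+m})=0$ for all $t\ge t_0$, then*
$$H(X_{t_0},\dots,X_{t_0+m})\equiv0\quad\text{on }\mathbb C^{dm},$$
*where $X_t=(X_{(t,1)},\dots,X_{(t,d)})$.*

The reduction of identifiability to sets of uniqueness is as in [12]. The use of a periodic point with multiplicatively independent multipliers comes from the study of Zariski-dense orbits [15]. What must be shown here is that sparsity, lags and contemporaneous edges do not force resonances between the multipliers.

## 5 Conclusions

Determinism makes conditional independence given the past uninformative about contemporaneous edges, and it creates many exact models of the same data. Under (A1)–(A4), the GP marginal likelihood still selects the true lagged and contemporaneous graph from one trajectory.

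The result has four limitations.

- It holds for almost every system under the prior, so it does not cover a prescribed system such as the logistic benchmarks of [7].
- It uses exact observations and gives no rate of convergence.
- It concerns the integrated score (5), and the discrete maximisation in Remark 1, rather than the continuous penalised optimisation of [7].
- For a single trajectory, it leaves open limit sets without periodic points, such as quasi-periodic tori.

## Supplementary Material

### Sample paths at complex arguments

We use the translation symmetry familiar from Gaussian entire functions [16]. For a process $f$ as in Section 1.2, define
$$f_w(\zeta)=\gamma^{-1}e^{-Q(w)}\exp\Big(2i\sum_j a_j^2(\operatorname{Im}w_j)\zeta_j\Big)f(w+\zeta).$$
This function is entire in $\zeta$. It equals $e^{Q(\zeta)}f_{w+\zeta}(0)$ times a deterministic factor of modulus one, so
$$f^\circ(w+\zeta)=e^{-Q(\zeta)}|f_w(\zeta)|. \tag{6}$$
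Analytic continuation of (2) gives
$$\mathbb E\,f_w(\zeta)\overline{f_w(\zeta')}=\exp\Big(-\frac12\sum_ja_j^2(\zeta_j-\overline{\zeta'_j})^2\Big), \tag{7}$$
$$\big|\mathbb E\,f_w(0)\overline{f_{w'}(0)}\big|=e^{-|w-w'|_a^2/2},\qquad \big|\mathbb E\,f_w(0)f_{w'}(0)\big|=e^{-|w-\overline{w'}|_a^2/2}. \tag{8}$$

We will also use sequential Gaussian conditioning. If each evaluation point is a function of earlier observations, the usual conditioning formulas hold with those points treated as fixed. This follows by induction on the number of observations.

**Lemma 1.** *For a suitable absolute constant $C_0$, the process $f$ is almost surely typical for $(a,\gamma)$.*

*Proof.* By (7) and the sub-mean-value inequality, every moment of $\sup_{|\zeta|\le2}|f_w(\zeta)|$ is bounded uniformly in $w$. Take a lattice whose unit balls cover $\mathbb C^k$. Markov's inequality and Borel–Cantelli show that this supremum is at most $(1+|w|)^{1/8}$ at all but finitely many lattice points. Equation (6) and Cauchy's estimates now give (T1).

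Fix an $M$-separated progression. By (8), the covariance matrix of the real and imaginary parts of the $f_{w_l}(0)$ differs entrywise from $\frac12I_{2N}$ by at most $e^{-\log^2M/2}$. For large $M$, its eigenvalues lie in $[1/4,1]$. The joint density of any $j$ of these complex variables is therefore at most $4^j$ times the standard normal density on $\mathbb R^{2j}$.

Let $\varepsilon_0$ be the probability that a standard normal vector in $\mathbb R^2$ has norm outside $[2/C_0,C_0/2]$. Choose $C_0$ so that $2(4\varepsilon_0)^{1/3}\le e^{-1}$. The probability that at least $N/3$ of the values $f^\circ(w_l)$ lie outside this interval is at most
$$2^N(4\varepsilon_0)^{N/3}\le e^{-\log^2M}.$$

The set of pairs $(w,\omega)$ defining $M$-separated progressions contains a $1/M$-net of size $M^{O(1)}$. By Borel–Cantelli, for all large $M$ the exceptional event occurs at no point of this net. Replacing a pair by a nearby net point moves each $w_l$ by at most $(N+1)/M$. By (T1), this changes $f^\circ(w_l)$ by $o(1)$, which proves (T2). ∎

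### Proof of Theorem 2

Number the initial nodes $1,\dots,dm$. For integers $\rho\to\infty$, take
$$s_\rho=(i\rho,i\rho^2,\dots,i\rho^{dm}).$$
Suppressing $\rho$, write $X_u(\zeta)$ for $X_u((1+\zeta)s_\rho)$, where $\zeta\in\mathbb C$, and put $y_u=|\operatorname{Im}X_u(0)|$.

**Lemma 2.** *Suppose that the lengthscales are distinct, and consider the nodes up to a fixed time. Almost surely there are a constant $C$ and a sequence $\rho\to\infty$ along which, for all these nodes:*

- *(a) $y_u\to\infty$, and $|\log(y_u/y_{u'})|\to\infty$ whenever $u\ne u'$;*
- *(b) $|X_u(0)|\le Cy_u$ and $|X_u'(0)|\ge y_u/C$;*
- *(c) $|X_u(\zeta)|\le y_u^{11/10}$ for $|\zeta|\le y_u^{-1/10}$.*

*Proof.* The claims hold among the initial nodes. For a non-initial node $u$, let $f$ be its mechanism and $w=(X_e(0))_{e\in\mathrm{pa}(u)}$ its argument. Put
$$Q_u=Q(w),\qquad J_u=(f_w(0),\nabla f_w(0)).$$
Fix $\eta\in(0,1)$, and call $u$ *good* if
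$$|J_u|\le\eta^{-1},\qquad|\operatorname{Im}f_w(0)|\ge\eta,\qquad|X_u'(0)|\ge\eta e^{Q_u}.$$

*Good nodes satisfy (a) and (b).* Since $X_u(0)=\gamma e^{Q_u}f_w(0)$, a good node satisfies (b) and $\log y_u=Q_u+O(1)$.

We prove (a) by induction in the generating order, uniformly over outcomes in which all non-initial nodes so far are good. Let $p(u)$ be the parent of $u$ with the largest value of $y$. The induction hypothesis gives
$$Q_u=(1+o(1))\,a_{u,p(u)}^2\,y_{p(u)}^2, \tag{9}$$
where $a_{u,p(u)}$ is the inverse lengthscale of that edge. Hence $y_u\ge e^{c\rho^2}$ for some $c>0$, which dominates all initial nodes.

Let $u'$ be an earlier non-initial node. If $p(u)\ne p(u')$, then $|\log(Q_u/Q_{u'})|\to\infty$. If $p(u)=p(u')$, the two edges leaving this node represent different edges of $G$. Their lengthscales differ, so $Q_u/Q_{u'}$ stays away from one. In either case $|Q_u-Q_{u'}|\to\infty$, proving (a).

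*All nodes are good with high probability.* Reveal the $J_u$ in the generating order, and suppose that all non-initial nodes before $u$ are good. The revealed variables determine both $w$ and $\dot w=(X_e'(0))_{e\in\mathrm{pa}(u)}$. By (b), $|\dot w|_a\ge1$ for large $\rho$.

Consider $w$ and the points at which the same mechanism was evaluated earlier. In any fixed coordinate, these points contain the values of different nodes. By (a), the mutual distances between these points and their conjugates tend to infinity.

By (8) and Cauchy's estimates, the cross-covariances and pseudo-covariances of the corresponding vectors $J$ tend to zero. By (7), each has Hermitian covariance $\operatorname{diag}(1,a_1^2,\dots,a_k^2)$. The earlier vectors are bounded by $\eta^{-1}$. Hence the conditional law of $J_u$ converges in total variation, uniformly, to that of independent circular complex Gaussians with these variances.

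Differentiating the definition of $f_w$ gives
$$X_u'(0)=\gamma e^{Q_u}\Big(\nabla f_w(0)\cdot\dot w-2if_w(0)\sum_ja_j^2(\operatorname{Im}w_j)\dot w_j\Big).$$
Under the limiting law, given $f_w(0)$, the bracket is a shifted circular Gaussian of variance $|\dot w|_a^2\ge1$. The conditional probability that $u$ is not good is therefore at most $\varepsilon(\eta)+o(1)$, where $\varepsilon(\eta)\to0$ as $\eta\to0$.

There are finitely many nodes. By the reverse Fatou lemma, with probability at least $1-O(\varepsilon(\eta))$ they are all good for infinitely many $\rho$. Letting $\eta\to0$ shows that almost surely this happens for some $\eta$.

*Proof of (c).* We again use induction, and assume by Lemma 1 that the mechanisms are typical. Put $y=y_{p(u)}$. By (c) for the parents and the Schwarz lemma, each parent moves by at most $2y^{6/5}|\zeta|\le1/y$ on $|\zeta|\le y^{-3}$. On this disc, $Q$ at the parent vector is $Q_u+O(1)$, and the vector has norm $O(y)$. Thus (T1) gives
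$$|X_u(\zeta)|=O(y^{1/4}y_u).$$
Since $y^2=O(\log y_u)$ by (9), this implies (c) for large $\rho$. ∎

*Proof of Theorem 2.* Work on the almost sure event that all mechanisms are typical and Lemma 2 holds for every time horizon. This event does not refer to $g$.

Let $f$ be the mechanism at $v$, with parameters $(a,\gamma)$. Put $U=\mathrm{pa}(v)\cup S'$, and extend $a$ and $a'$ by zero to $U$. We must show that $a=a'$. Suppose otherwise.

Choose a sequence from Lemma 2 whose horizon covers $U$, and pass to a subsequence on which the ordering of the $y_u$ is fixed. Let $u_1$ maximise $y_u$ over $U$, and let $u_2$ maximise it among the nodes with $a_u\ne a'_u$. Set
$$y=y_{u_1},\qquad M=\lceil y^2\rceil,\qquad N=\lceil\log^2M\rceil,\qquad \zeta_l=\frac{l\log^2M}{X'_{u_1}(0)}\quad(1\le l\le N).$$
By (b), $|\zeta_l|\le y^{-1+o(1)}$. By (c) and Cauchy's estimates, uniformly in $l$ and $u\in U$,
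$$|X_u(\zeta_l)-X_u(0)|\le2y_u^{6/5}|\zeta_l|=o(y_u), \tag{10}$$
$$|X_u(\zeta_l)-X_u(0)-X'_u(0)\zeta_l|\le2y_u^{13/10}|\zeta_l|^2=o(M^{-1/4}). \tag{11}$$

Write $P_l=(X_u(\zeta_l))_{u\in U}$, and regard $f$ and $g$ as functions on $\mathbb C^U$ by ignoring unused coordinates. Define $Q'$ and $g^\circ$ from $(a',\gamma')$ as in (3). Since $f(P_l)=g(P_l)$,
$$f^\circ(P_l)=e^{\Delta_l}g^\circ(P_l),\qquad\Delta_l=Q'(P_l)-Q(P_l)+\log(\gamma'/\gamma). \tag{12}$$
The coordinates with $a_u=a'_u$ cancel exactly in $\Delta_l$. By (a) and (10), the remaining ones give
$$\Delta_l=(1+o(1))\big((a'_{u_2})^2-a_{u_2}^2\big)\,y_{u_2}^2. \tag{13}$$

By (11), the points $P_l$ lie within $o(M^{-1/4})$ of an arithmetic progression. Both the points and the progression have norm $O(y)$. The $u_1$-coordinate of the progression has real step $\log^2M$ and constant imaginary part of modulus $y$. Its projection is therefore $M$-separated for each of the two kernels that uses $u_1$.

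For such a kernel, (T1) and (T2) show that the corresponding function $f^\circ$ or $g^\circ$ lies in $[1/(2C_0),2C_0]$ at more than two thirds of the $P_l$. There are three cases.

- If both kernels use $u_1$, some $l$ satisfies both bounds. Then (12) gives $\Delta_l=O(1)$, contradicting (13).
- If only $f$ uses $u_1$, then $u_2=u_1$, and (13) gives $\Delta_l\le-cy^2$ for some $c>0$. But some $l$ has $f^\circ(P_l)\ge1/(2C_0)$, while $g^\circ(P_l)\le M^{1/4}$ by (T1). This contradicts (12).
- If only $g$ uses $u_1$, the same argument applies with $f$ and $g$ exchanged.

Hence $a=a'$. In particular, their supports $\mathrm{pa}(v)$ and $S'$ agree. ∎

### Proof of Theorem 3

**A reduced state.** The derivative of $\Phi$ may be singular everywhere, so we first remove redundant coordinates. The construction uses the assignment duality underlying Jacobi's bound for differential systems; see [17].

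Let $\tau_{bj}$ be the largest lag at which series $j$ is a parent of series $b$, with $\tau_{bj}=-\infty$ if there is none. Put
$$r=\max_\sigma\sum_b\tau_{b,\sigma(b)},$$
where $\sigma$ ranges over permutations. By (A3), $r\ge d$. Duality for the assignment problem gives integers $\alpha_j,\beta_j$ with
$$\tau_{bj}\le\alpha_j-\beta_b,\qquad\sum_j(\alpha_j-\beta_j)=r.$$
Adding a common constant, we may assume that all $\beta_j\ge0$. Also, $\alpha_j-\beta_j\ge\tau_{jj}\ge1$. For $t\ge t_0:=1+\max_j\alpha_j$, define
$$Y_t=(x_{t',j}:\ t-\alpha_j\le t'<t-\beta_j)\in\mathbb R^r.$$

If $t'\ge t-\beta_b$, every parent $(t'-\tau,j)$ of $(t',b)$ has $t'-\tau\ge t-\alpha_j$. By induction in the generating order, all such nodes are entire functions of $Y_t$. There are thus entire maps $\Psi$ and $\Gamma$, independent of $t$, with
$$Y_{t+1}=\Psi(Y_t),\qquad(x_t,\dots,x_{t+m})=\Gamma(Y_t). \tag{14}$$
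These identities also hold for complex initial blocks.

Conversely, assign an arbitrary value $Y$ to the reduced state at time $1-m$, and generate all later nodes by the structural equations. The values at times $1-m,\dots,0$ form a block $s(Y)$, entire in $Y$, with
$$Y_t(s(Y))=\Psi^{t+m-1}(Y)\qquad(t\ge t_0). \tag{15}$$

Nonzero numbers $\lambda_1,\dots,\lambda_r$ are *multiplicatively independent* if $\prod_i\lambda_i^{\kappa_i}\ne1$ for every nonzero $\kappa\in\mathbb Z^r$.

**Lemma 3.** *Under (A3), there are complex linear mechanisms supported on $G$ for which $\Psi$ has $r$ multiplicatively independent eigenvalues.*

*Proof.* Take a maximising permutation $\sigma$. Each of its cycles has total lag $L\ge1$, because the contemporaneous edges are acyclic.

Choose one series $b_0$ on each cycle. For the other series on that cycle, set $x_{t,b}=x_{t-\tau_{b,\sigma(b)},\sigma(b)}$. For $b_0$, give the cycle edge coefficient $B$ and add the term $Ax_{t-1,b_0}$, as (A3) permits. Then
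$$x_{t,b_0}=Ax_{t-1,b_0}+Bx_{t-L,b_0}.$$
For $B\ne0$, each root of
$$\lambda^L-A\lambda^{L-1}-B \tag{16}$$
gives a nonzero exponential solution, and hence an eigenvalue of $\Psi$.

We claim that, where the roots are simple and nonzero, no product $\prod_{i=1}^L\lambda_i^{\kappa_i}$ with $\kappa\ne0$ is locally constant in $(A,B)$. This is clear for $L=1$.

For $L\ge2$, the polynomial (16) is irreducible, so its monodromy is transitive. Any chosen root can thus be continued to the root asymptotic to $A$ as $A\to\infty$ with $B=1$. The other roots have modulus asymptotic to $|A|^{-1/(L-1)}$. A constant product would force $(L-1)\kappa_i=\sum_{j\ne i}\kappa_j$ for every $i$, so all the $\kappa_i$ would be equal. The product of the roots is $\pm B$, which is not constant. Hence $\kappa=0$, proving the claim.

Different cycles have separate parameters, and their total lags sum to $r$. Each of the countably many multiplicative relations therefore holds only on a null set of parameters. Outside these sets we obtain $r$ multiplicatively independent, and so distinct, eigenvalues. ∎

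**Lemma 4.** *Under (A3), almost surely the following holds for every $q\ge1$. At every real fixed point of $\Psi^q$, the eigenvalues of $D\Psi^q$ are nonzero and multiplicatively independent.*

*Proof.* A real fixed point of $\Psi^q$ corresponds to a $q$-periodic real solution of the structural equations. By the chain rule, $D\Psi^q$ is a matrix of polynomials in the gradients $\nabla f_b(z_{t,b})$, $t\in\mathbb Z/q\mathbb Z$.

Some of these evaluation points may coincide. For each $b$, partition the times according to the value of $z_{t,b}$. There are finitely many possible families of partitions. Fix one, and let $n_0$ be the total number of classes over all $b$.

The value $x_{t,b}$ is constant on each class for $b$. Solutions with the given partitions therefore lie in a relatively open subset $O$ of a linear space of dimension at most $n_0$. The set $O$ is defined by equality of $z_{t,b}$ and of $x_{t,b}$ within classes, and by distinctness of $z_{t,b}$ between classes.

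Fix a nonzero $\kappa=\kappa^+-\kappa^-\in\mathbb Z^r$. In terms of the eigenvalues of $D\Psi^q$, consider
$$\Big(\prod_i\lambda_i\Big)\prod_{\sigma\in\mathfrak S_r}\Big(\prod_i\lambda_{\sigma(i)}^{\kappa_i^+}-\prod_i\lambda_{\sigma(i)}^{\kappa_i^-}\Big).$$
This expression is symmetric in the eigenvalues. It is therefore a real polynomial $P_\kappa$ in the gradients, with one gradient for each class.

The polynomial $P_\kappa$ is not identically zero. Indeed, set all gradients for each $b$ equal to the coefficient vector from Lemma 3. The eigenvalues are then the $q$th powers of multiplicatively independent numbers.

Now consider the smooth Gaussian field on $O$ consisting of the residual $f_b(z_{t,b})-x_{t,b}$ and the gradient $\nabla f_b(z_{t,b})$ for each class. Its covariance is nonsingular. This is because the mechanisms are independent, and because a kernel with positive spectral density gives a nonsingular law to values and gradients at distinct points.

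A periodic solution with $P_\kappa=0$ makes this field hit $\{0\}\times\{P_\kappa=0\}$. That set is a finite union of manifolds of codimension at least $n_0+1$. Such a hit has probability zero by Bulinskaya's argument [18], as follows. Restrict to compact subsets of $O$ and of one target manifold, and to a bound on the Lipschitz constant of the field. An $\epsilon$-net of the first compact set has $O(\epsilon^{-n_0})$ points. At each of them, the probability of lying within $O(\epsilon)$ of the target is $O(\epsilon^{n_0+1})$. Let $\epsilon\to0$, and then exhaust the compact sets and the Lipschitz bounds.

A countable union over $q$, the partitions and $\kappa$ completes the proof. ∎

*Proof of Theorem 3.* Fix mechanisms satisfying Lemma 4. Under (A4), the closure of $\{Y_t\}$ contains a real periodic point of $\Psi$, because $s\mapsto Y_{t_0}(s)$ is continuous and intertwines $\Phi$ with $\Psi$. We may thus assume that $\Psi$ has such a point.

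The map $\Psi$ has invertible derivative along that periodic orbit. By (15), each map $s\mapsto Y_t(s)$ has rank $r$ somewhere, and hence almost everywhere on $\mathbb R^{dm}$. Preimages of null sets under these maps are therefore null. Moreover, the real periodic points are countable, since the real fixed points of each $\Psi^q$ are isolated.

Let $p$ be a real fixed point of $\Psi^q$, and let $\mathcal O_p$ be the ring of holomorphic germs at $p$. We claim that only countably many ideals $I\subseteq\mathcal O_p$ are invariant under composition with $\Psi^q$.

The multipliers are distinct and non-resonant. Poincaré's formal linearisation theorem therefore gives formal coordinates $u_1,\dots,u_r$ with $u_i\circ\Psi^q=\lambda_iu_i$. Let $\hat I=I\,\mathbb C[[u]]$, and let $\mathfrak m$ be the maximal ideal.

Composition acts diagonally on monomials, with distinct eigenvalues. Thus, modulo each $\mathfrak m^n$, the invariant space $\hat I$ is spanned by monomials. Krull's intersection theorem gives $\hat I=\bigcap_n(\hat I+\mathfrak m^n)$, so $\hat I$ contains every monomial occurring in any of its elements. It is consequently generated by finitely many monomials. The same theorem gives $I=\hat I\cap\mathcal O_p$, which proves the claim.

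For every such $p$ and $q$, and every nonzero invariant ideal $I$, choose a nonzero $\varphi_I\in I$ defined on a ball around $p$. Its real zero set is null. Let $E$ be the set of initial blocks for which some $Y_t$ lies in one of these countably many zero sets. Then $E$ is null.

Take $s\notin E$ satisfying (A4), and let $H$ be as in the theorem. By (14), $h=H\circ\Gamma$ vanishes at every $Y_t$. Let $p$ be a periodic point in the closure of $\{Y_t\}$, of period $q$.

If $h\not\equiv0$, the functions $h\circ\Psi^{qn}$, $n\ge0$, generate a nonzero invariant ideal $I\subseteq\mathcal O_p$. They all vanish on the trajectory. Near $p$, the function $\varphi_I$ is a finite combination of them with holomorphic coefficients. It therefore vanishes at some $Y_t$, contradicting $s\notin E$.

Hence $h\equiv0$. Applying (14) to complex initial blocks gives the theorem. ∎

### Proof of Theorem 1

*The score is proportional to the posterior.* Draw $(G,\theta,f,s)$ from the prior, using the same density of $s$ for every candidate. Reveal the nodes in the generating order.

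Inductively, given $(G,\theta)$, the revealed values have a joint density. The next regressor vector thus almost surely differs from all earlier ones for the same mechanism. By sequential Gaussian conditioning, the next value has the GP predictive law, with positive variance. This continues the induction.

Multiplying the predictive densities shows that the density of $x_1,\dots,x_n$ given $(G,\theta,s)$ is $\prod_bN(\mathbf x_b;0,K_b)$. Therefore
$$\mathbb P(G\mid s,x_1,\dots,x_n)=\frac{\mathcal S_n(G)}{\sum_{G'}\mathcal S_n(G')}. \tag{17}$$

*The trajectory determines the graph.* The tuples $(G,\theta,f,s)$ form a standard Borel space, with locally uniform convergence for the entire mechanisms. The trajectory $x$, including its initial block, is a Borel function of the tuple.

Typicality and (A4) are Borel conditions. The exceptional sets in Theorems 2 and 3 are projections of Borel sets, and hence universally measurable. By Lemma 1 and Fubini's theorem, there is a Borel set $\Omega_0$ of prior probability one on which all mechanisms are typical, and on which the conclusions of Theorems 2 and 3 hold whenever their hypotheses do.

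Let $\Omega_G\subseteq\Omega_0$ consist of the tuples with the true graph $G$, distinct lengthscales and property (A4). Suppose that a tuple in $\Omega_G$ and a tuple $(G',\theta',f',s')\in\Omega_0$ have the same trajectory.

For each $b$, the residual of the competing equation,
$$x_{t+m,b}-f'_b(z'_{t+m,b}),$$
is a fixed entire function of the window $(x_t,\dots,x_{t+m})$, and it vanishes along the trajectory. By Theorem 3, it vanishes at $t=t_0$ for every complex solution of the true system. Since $f'_b$ is typical, Theorem 2 shows that the parents and lengthscales of $b$ agree in the two models. Thus $G'=G$ and $a'=a$.

*Convergence.* We finish with Doob's argument [19]. Let $B$ be a Borel set of inverse lengthscale vectors, and let $D$ be the event that the graph is $G$ and $a\in B$.

We have shown that the analytic sets $x(\Omega_G\cap D)$ and $x(\Omega_0\setminus D)$ are disjoint. By Lusin's separation theorem [20], some Borel set $T$ contains the first and is disjoint from the second. Then $\mathbb P(x\in T,\,D^c)=0$, so $\mathbb P(D\mid x)=1$ almost surely on $\Omega_G\cap D$. The martingale convergence theorem gives
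$$\mathbb P(D\mid s,x_1,\dots,x_n)\longrightarrow1\quad\text{almost surely on }\Omega_G\cap D.$$

Taking $B$ to be the whole parameter space and using (17) proves the first assertion. Taking all open boxes with rational endpoints proves the second. ∎

### Proof of Corollary 1 and Remark 1

For independent restarts, (17) is derived in the same way. The initial blocks are almost surely dense in the support of their law, which has positive Lebesgue measure. An entire function vanishing at all of them therefore vanishes identically. This replaces Theorem 3 in the preceding proof, with Theorem 2 applied at time $1$, and proves Corollary 1.

For the first assertion of Remark 1, take $B$ to be each atom of the lengthscale prior. The posterior mass of the true pair tends to one, so that pair is eventually the unique maximiser.

For the second assertion, (T1) gives $|f_b(z)|\le C(1+|z|)^{1/4}$ for real $z$, so noise-free trajectories are almost surely bounded. In a model with additive Gaussian noise, a bounded trajectory would force a bounded noise sequence, which has probability zero. Removing this null event from $\Omega_0$ leaves no trajectory shared between a noisy model and the true one, and the separation argument is unchanged. ∎
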